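\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\tE}{\widetilde{\mathbb E}}
\newcommand{\tH}{\widetilde H}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sc}{\operatorname{sc}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Sine}{\operatorname{Sine}}
\newcommand{\mb}{\mathbf}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}

\begin{document}
\title[THE THREEFOLD WAY FOR QUATERNION MATRICES]{DYSON'S THREEFOLD WAY FOR QUATERNION SELF-DUAL WIGNER MATRICES: NECESSARY AND SUFFICIENT CONDITIONS AT NONZERO BULK ENERGIES}
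\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study quaternion self-dual Hermitian matrices whose entries are independent and centered, with unit variance off the diagonal and uniformly bounded moments of each order. The covariance matrices of the four real coordinates of the entries are otherwise arbitrary, so real and complex Wigner matrices are included. Let $d_\R$ and $d_\CC$ be the mean square Frobenius distances from the normalized matrix to the real and to the complex matrices, minimized over non-random diagonal unitary conjugations. We prove that, at any fixed nonzero bulk energy, the local eigenvalue process has the \emph{GOE} limit if and only if $d_\R\to0$, the \emph{GUE} limit if and only if $d_\CC\to0$ and $d_\R\to\infty$, and the \emph{GSE} limit if and only if $d_\CC\to\infty$.
\end{abstract}
\maketitle

\section{Introduction and Main results}
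Random matrices entered physics as a model for the spacings of energy levels. Dyson \cite{Dy} showed that the symmetries of a Hamiltonian lead to three basic ensembles. Each has its own limiting eigenvalue process:
\begin{itemize}
\item real symmetric matrices (\emph{GOE}), with the process $\Sine_1$,
\item complex Hermitian matrices (\emph{GUE}), with the process $\Sine_2$,
\item quaternion self-dual Hermitian matrices (\emph{GSE}), with the process $\Sine_4$.
\end{itemize}
These three sets of matrices are nested. For a random member of the largest one, it is therefore not evident which process, if any, will appear. That is the question of this paper.

We first recall the quaternions. Put
$$\mb i_1=\begin{pmatrix}i&0\\0&-i\end{pmatrix},\qquad \mb i_2=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad \mb i_3=\mb i_1\mb i_2 .$$
The algebra $\mathbb H$ is the real span of $\mb i_0=I_2,\mb i_1,\mb i_2,\mb i_3$. It contains $\R$ and $\CC=\R+\R\mb i_1$. For any complex $2\times2$ matrix $x$, let $\Sc x=\frac12\tr x$ and $|x|^2=\Sc(xx^*)$. On $\mathbb H$, $x^*$ is the quaternion conjugate and $|x|$ is the quaternion norm. A matrix $H=n^{-1/2}(y_{jk})_{n\times n}$ with $y_{jk}=y_{kj}^*\in\mathbb H$ is called self-dual Hermitian. As a $2n\times2n$ complex matrix it has eigenvalues $\lambda_1,\lambda_1,\dots,\lambda_n,\lambda_n$. Its local eigenvalue process at an energy $u\in(-2,2)$ is
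$$\Xi_n=\sum_{j=1}^n\delta_{n\varrho(\lambda_j-u)},\qquad \varrho=\sqrt{1-u^2/4}.$$
We normalize $\Sine_\beta$ to have intensity $1/\pi$, and write $\Rightarrow$ for convergence in distribution in the vague topology.

Yin, Bai and Hu \cite{YBH} proved the semicircular law for such matrices. Under a sixth moment condition, Yin and Bai \cite{YB} obtained the rate $O(n^{-1/2})$ for the expected spectral distribution. Among the second moments of an off-diagonal entry, they prescribe only $\E|y_{jk}|^2$. The $4\times4$ covariance matrix of $y_{jk}$ may be singular, and may vary with $j$, $k$ and $n$. Their class thus contains the real and the complex Wigner matrices, all interpolations between the three Gaussian ensembles, and real matrices whose entries are multiplied by arbitrary non-random unit quaternions. It has a single global law, but it cannot have a single local one.

Universality of the local law is known in many cases. We refer to Tao and Vu \cite{TV}, to Erd\H os, Schlein, Yau and Yin \cite{ESYY}, who include quaternion matrices, and to Bourgade, Erd\H os, Yau and Yin \cite{BEYY} for fixed energies. The general theorems of this kind fix the class in advance, by requiring the entries to be real or to have non-degenerate covariance matrices. In \cite{EKYY,AEK} this hypothesis is called fullness. The passage between classes was computed for a Gaussian model by Pandey and Mehta \cite{PM}, and universality at that transition is studied in \cite{MP}. See \cite{He,Ca} for fluctuations on larger scales and \cite{GMW} for the physics. To our knowledge, no earlier work treats arbitrary covariances or gives a necessary and sufficient condition for them.

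The condition is expressed by two numbers. For $\mathbb F=\R$ or $\CC$, define
\begin{equation}\label{dF}
d_{\mathbb F}=\min_{q_1,\dots,q_n}\ \frac1n\sum_{j\ne k}\E\,{\rm dist}\big(q_j^*y_{jk}q_k,\mathbb F\big)^2,
\end{equation}
where the $q_j$ are non-random unit quaternions. Replacing $y_{jk}$ by $q_j^*y_{jk}q_k$ does not change the spectrum. Our main theorem is the following.

\begin{thm}\label{mth1}
Let $H=n^{-1/2}(y_{jk})_{n\times n}$ be quaternion self-dual Hermitian. Suppose that the $y_{jk}$, $j\le k$, are independent, with laws that may depend on $j,k,n$, and that
\begin{itemize}
\item[(i)] $\E y_{jk}=0$ for $j\le k$,
\item[(ii)] $\E|y_{jk}|^2=1$ for $j<k$,
\item[(iii)] $\sup_{n,j,k}\E|y_{jk}|^p<\infty$ for every $p\geq1$.
\end{itemize}
Fix $u\in(-2,2)$ with $u\neq0$. Then, as $n\to\infty$,
\begin{align*}
\Xi_n\Rightarrow\Sine_1&\quad\text{if and only if}\quad d_\R\to0,\\
\Xi_n\Rightarrow\Sine_2&\quad\text{if and only if}\quad d_\CC\to0\ \text{ and }\ d_\R\to\infty,\\
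\Xi_n\Rightarrow\Sine_4&\quad\text{if and only if}\quad d_\CC\to\infty .
\end{align*}
\end{thm}

Here $0\le d_\CC\le d_\R\le n$. Under a fullness hypothesis each of the two numbers is either zero or of order $n$. In Theorem \ref{mth1} they may tend to $0$ or $\infty$ arbitrarily slowly.

\begin{corollary}\label{cor}
Assume the conditions of Theorem \ref{mth1}, including $u\ne0$.
\begin{enumerate}
\item Suppose that the $y_{jk}$, $j<k$, have a common law that does not depend on $n$. Then $\Xi_n\Rightarrow\Sine_\beta$, where $\beta$ is the dimension of the real algebra generated by $1$ and the support of this law.
\item Suppose that the entries are complex. Put $\Sigma_{jk}=\E y_{jk}^2$ for $j\ne k$, and $\Sigma_{jj}=1$. Then $\Xi_n\Rightarrow\Sine_2$ if and only if $n-\lambda_{\max}(\Sigma)\to\infty$, and $\Xi_n\Rightarrow\Sine_1$ if and only if $n-\lambda_{\max}(\Sigma)\to0$.
\item Suppose that $k_n$ entries above the diagonal, in any non-random positions, have covariance matrix $I_4/4$, and that the others are real. Then $\Xi_n\Rightarrow\Sine_4$ if and only if $k_n/n\to\infty$, and $\Xi_n\Rightarrow\Sine_1$ if and only if $k_n/n\to0$.
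\end{enumerate}
\end{corollary}

\begin{remark}
The theorem is false at $u=0$. If $y_{jk}=\pm\mb i_1$ and $y_{jj}=0$, then $d_\CC=0$ and $d_\R\to\infty$, but the spectrum is symmetric about $0$. Condition {\rm(iii)} is stronger than the moment condition of \cite{YB}. When $d_\R$ or $d_\CC$ has a finite positive limit, the theorem excludes all three sine processes, and we do not identify what replaces them.
\end{remark}

Theorem \ref{mth1} is deduced from a spectral criterion. Write $A_{jk}$ for the $2\times2$ blocks of a complex $2n\times2n$ matrix $A$, and $\av A=(2n)^{-1}\tr A$. Let $\cS A$ be the block diagonal matrix with
$$(\cS A)_{jj}=\frac1n\sum_{k=1}^nR_{jk}A_{kk},\qquad R_{jk}x=\E\,y_{jk}xy_{jk}^*\ \ (j\ne k),\qquad R_{jj}x=x .$$
Let $\mathfrak V$ be the real space of block diagonal matrices with Hermitian traceless blocks, with inner product $\av{VV'}$. Then $\cS$ restricts to a symmetric contraction of $\mathfrak V$, and expanding the square gives
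\begin{equation}\label{dir}
\av{V(V-\cS V)}=\frac1{2n^2}\sum_{j\ne k}\E|V_{jj}y_{jk}-y_{jk}V_{kk}|^2,\qquad V\in\mathfrak V.
\end{equation}
Let $\kappa_1\ge\dots\ge\kappa_{3n}$ be the eigenvalues of this restriction, let $V_1,\dots,V_{3n}$ be orthonormal eigenvectors, and put $\gamma_\alpha=1-\kappa_\alpha$.

\begin{thm}\label{mth2}
Assume the conditions of Theorem \ref{mth1}, including $u\ne0$, and let $\beta\in\{1,2,4\}$. Then $\Xi_n\Rightarrow\Sine_\beta$ if and only if
$$n\gamma_\alpha\to0\ \text{ for }1\le\alpha<4/\beta,\qquad\text{and}\qquad n\gamma_{4/\beta}\to\infty .$$
\end{thm}

By \eqref{dir}, $\gamma_\alpha$ measures how far $V_\alpha$ is from commuting with $H$. So $4/\beta-1$ counts the symmetries that survive on the scale of the level spacing.

The limit is identified by the theorem of Bourgade and Huang \cite{BH} on loop equations. In \cite{Po} that theorem is likewise combined with an eigenvector estimate. We follow resolvents along characteristics, as in \cite{SW,Bo}, and for products of two resolvents as in \cite{CEHK,YY}. The parametrization is that of Yau and Yin \cite{YY}. The difficulty is that no factor $n^\delta$, or even $\log n$, may be lost. We avoid such losses by following the commutators $[V_\alpha,G]$ of the resolvent $G$. Every error term is then small relative to these commutators, and a weak local law suffices (Lemmas \ref{drift} and \ref{ric}).

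\section{Main Tools and some lemmas}
Conditions (i)--(iii) hold throughout, and $u\ne0$ is fixed. Put $m=-u/2+i\varrho$, so that $|m|=1$. Let $h_{jk}=n^{-1/2}y_{jk}$, let $h_j$ be the $j$-th block row of $H$, and let $\Pi_j$ be the projection on the $j$-th block. We write $\|A\|$ and $\|A\|_F$ for the operator and Frobenius norms, and
$$\|A\|_1=\frac1n\sum_j|A_{jj}| .$$
If $A$ has bounded rank, then $\|A\|_1\le Cn^{-1}\|A\|_F$. Scalar blocks are identified with complex numbers.

The notation $X\lesssim Y$, or $X=O_*(Y)$, means that $|X|\le\zeta Y$ with $\E\zeta^p\le C_p$ for all $p$, uniformly in $n$, in the indices and in the spectral parameters. Here $Y\geq0$ may be random. Such bounds can be multiplied, and they can be summed when the right sides are non-random. In general, $X_j\lesssim Y_j$ implies
\begin{equation}\label{rule}
\sum_jc_jX_j\lesssim\Big(\sum_jc_j^2\Big)^{1/2}\Big(\sum_jY_j^2\Big)^{1/2}\qquad\text{for non-random }c_j\ge0 .
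\end{equation}

Let $\tH$ be an independent copy of $H$, let $\tE$ be the expectation over it, and let $\partial_B$ be the derivative of a function of a matrix in the direction $B$. Then $\tE\tH A\tH=\cS A+\cT A$, where
$$(\cT A)_{jk}=\tE\,\tilde h_{jk}A_{kj}\tilde h_{jk}\quad(j\ne k),\qquad(\cT A)_{jj}=n^{-1}(\E y_{jj}^2-1)A_{jj}.$$
We have $\av{A\,\cS B}=\av{B\,\cS A}$ and
\begin{equation}\label{ST}
|(\cS A)_{jj}|\le\|A\|_1,\qquad\|\cT A\|_F\le Cn^{-1}\|A\|_F .
\end{equation}
If the diagonal blocks of $A$ are scalar, then $\cS A=\av AI$.

Fix $\epsilon\in(0,1/2]$ and put $\cI=\{\alpha:|\kappa_\alpha|\ge\epsilon\}$. Constants may depend on $u$, $\epsilon$ and the bounds in (iii). Let $A^\perp$ denote the block diagonal part of $A-\av AI-\sum_{\alpha\in\cI}\av{V_\alpha A}V_\alpha$. When an index $\alpha$ is understood, we drop it from $V,\kappa,\gamma$ and write
$$\nabla A=[V,A],\qquad\sigma_{jk}^2=\E|(\nabla H)_{jk}|^2,\qquad\sigma_j^2=\sum_k\sigma_{jk}^2 .$$
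Note that $\sigma_{jj}=0$. Primed symbols refer to a second index $\alpha'$.

\subsection{Some auxiliary lemmas: Part I}
Define
$$g(w)=\big(n\varrho(H-u)-w\big)^{-1},\qquad s(w)=\frac u{2\varrho}+\frac12\tr g(w)=\frac u{2\varrho}+\int\frac{\Xi_n(dx)}{x-w},$$
$$\ell_0(w,w')=\frac12\tr g(w)g(w')=\frac{s(w)-s(w')}{w-w'}.$$
For a random analytic function $\ell$ of two variables, put
\begin{align*}
\cL_n[\ell]={}&\E\Big[\Big(s(w)^2+1+\tfrac12\ell(w,w)-s'(w)\Big)\prod_{j=1}^ks(w_j)\Big]\\
&+\frac12\sum_{j=1}^k\E\Big[\partial_{w_j}\ell(w,w_j)\prod_{l\ne j}s(w_l)\Big].
\end{align*}
The statement $\cL_n[\ell]\to0$ means convergence for each $k\ge0$, locally uniformly in $w,w_1,\dots,w_k\in\CC\setminus\R$.

\begin{lemma}[Theorem 1.9 in \cite{BH}, applied to $s$]\label{BH}
If $\beta>0$ is rational and $\cL_n[\frac4\beta\ell_0]\to0$, then $\Xi_n\Rightarrow\Sine_\beta$.
\end{lemma}

The dual of $A$ is $A^R=JA^TJ^{-1}$, where $J=\diag(\mb i_2,\dots,\mb i_2)$. For resolvents, the first assertion below is the structure lemma on which \cite{YBH,YB} rest.

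\begin{lemma}\label{dual}
Let $G_1,G_2$ be functions of a quaternion self-dual Hermitian matrix, and let $V,V'\in\mathfrak V$. Then $G_1^R=G_1$, and the diagonal blocks of $G_1$ are scalar. Also $\av{G_1VG_2}=0$, and the diagonal blocks of $G_1VG_2$ and $G_2VG_1$ have equal traceless parts and opposite traces. Finally,
\begin{equation}\label{Dform}
-\tfrac12\av{[V,G_1][V',G_2]}=\av{VV'G_1G_2}-\av{V'G_1VG_2}=\av{V'[V,G_1]G_2},
\end{equation}
and this expression is symmetric in $V,V'$.
\end{lemma}
\begin{proof}
Duality is linear, reverses products and preserves traces. On a block it is $x^R=2\Sc x-x$, which equals $x^*$ for $x\in\mathbb H$. Hence $G_i^R=G_i$, $V^R=-V$ and $(G_1VG_2)^R=-G_2VG_1$. In particular $\av{V'G_1VG_2}=\av{VG_1V'G_2}$. All the assertions follow.
\end{proof}

\begin{lemma}[Rosenthal's inequality and decoupling, see \cite{dG}]\label{lde}
Let $(a_l,b_l)$ be independent pairs of centered random variables, let $(b'_l)$ be an independent copy of $(b_l)$, and let $c_{lk}$ be non-random. For $p\ge2$,
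\begin{gather*}
\E\Big|\sum a_l\Big|^p\le C_p\Big(\sum\E|a_l|^2\Big)^{p/2}+C_p\sum\E|a_l|^p,\\
\E\Big|\sum_{l\ne k}c_{lk}a_lb_k\Big|^p\le C_p\,\E\Big|\sum_{l\ne k}c_{lk}a_lb'_k\Big|^p .
\end{gather*}
Consequently, if $A$ is independent of $h_j$ and $\Pi_jA=A\Pi_j=0$, then
\begin{equation}\label{quad}
h_jAh_j^*-(\cS A)_{jj}\lesssim n^{-1}\|A\|_F,\qquad(h_jA)_k\lesssim n^{-1/2}\|A\Pi_k\|_F .
\end{equation}
\end{lemma}

\begin{lemma}\label{ibp}
For $j\le k$, let $\Delta$ and $\widetilde\Delta$ be the parts of $H$ and $\tH$ in the positions $(j,k)$ and $(k,j)$. For $0<t\le1$ put
$$H_{\xi}=\sqrt tH+\xi_1\Delta+\xi_2\widetilde\Delta,\qquad\xi\in[-1,1]^2.$$
Let $\varphi(A;B)$ be linear in $B$ and have two bounded continuous derivatives in $A$. Then
$$\E\varphi(\sqrt tH;H)=\sqrt t\,\E\,\partial_{\tH}\varphi(\sqrt tH;\tH)+O\Big(t\sum_{j\le k}\E r_{jk}\Big).$$
Here $\partial_{\tH}$ acts on the first argument, and $r_{jk}$ is the supremum of the absolute second $\xi$-derivatives of $\varphi(H_\xi;\Delta)$ and $\varphi(H_\xi;\widetilde\Delta)$. In particular, if $\varphi(A;B)=\partial_B\Phi(t,A)$ and $\cA=\partial_t+\frac12\tE\partial_{\tH}^2$, then
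\begin{equation}\label{gen}
\frac d{dt}\E\Phi(t,\sqrt tH)=\E(\cA\Phi)(t,\sqrt tH)+O\Big(\sum_{j\le k}\E r_{jk}\Big).
\end{equation}
\end{lemma}
\begin{proof}
The matrix $H^0=\sqrt t(H-\Delta)$ is independent of $\Delta$ and $\widetilde\Delta$. Taylor's formula gives $\E\varphi(\sqrt tH;\Delta)=\sqrt t\,\E\partial_\Delta\varphi(H^0;\Delta)+O(t\E r_{jk})$. In the main term, replace $\Delta$ by $\widetilde\Delta$, and then $H^0$ by $\sqrt tH$ at the cost of another $O(t\E r_{jk})$. Now sum over $j\le k$.
\end{proof}

\begin{lemma}\label{Sfacts}
We have $\sum_\alpha\kappa_\alpha^2\le3$ and $|\kappa_\alpha|\,\|V_\alpha\|\le1$. Moreover,
\begin{gather}
\sum_j\sigma_j^2=2n\gamma,\qquad|V_{jj}-R_{jk}V_{kk}|\le\sqrt n\,\sigma_{jk},\label{sig}\\
\frac1n\sum_j\big|\kappa\Sc(V_{jj}V'_{jj})-\delta_{\alpha\alpha'}\big|^2\le2\gamma' .\label{gram}
\end{gather}
For any matrix $A$, $0\le t\le1$ and $|a|=1$,
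\begin{equation}\label{stab}
\|A^\perp\|_1\le C\|(A-ta\cS A)^\perp\|_1,\qquad\|A\|_1\le C\|A-tm^2\cS A\|_1 .
\end{equation}
\end{lemma}
\begin{proof}
Each $R_{jk}$ is a contraction of the three-dimensional space of Hermitian traceless blocks. This gives the first bound, and \eqref{ST} gives the second. In particular $|\cI|\le3\epsilon^{-2}$ and $\|A^\perp\|_1\le C\|A\|_1$.

Next, \eqref{sig} follows from \eqref{dir} and $V_{jj}-R_{jk}V_{kk}=n\E(\nabla H)_{jk}h_{jk}^*$. For \eqref{gram}, note that
$$\kappa\Sc(V_{jj}V'_{jj})-\delta_{\alpha\alpha'}=\frac1n\sum_k\Sc\big(V_{kk}(R_{kj}V'_{jj}-V'_{kk})\big)$$
has absolute value at most $\sigma_j'$.

On block diagonal matrices, $\cS$ is self-adjoint for $\av{A^*B}$ and commutes with $A\mapsto A^\perp$. On the range of this projection its norm is at most $1/2$. Also $|1-tm^2\kappa|\ge|\Im m^2|=|u|\varrho>0$ for real $\kappa$. So both inverses needed in \eqref{stab} are bounded in the Hilbert norm. They are bounded in $\|\cdot\|_1$ by \eqref{ST} and the identity $(1-c\cS)^{-1}=1+c(1-c\cS)^{-1}\cS$.
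\end{proof}

We need a local semicircular law that reaches the scale $1/n$ without logarithms. For complex Wigner matrices, bounds of this kind are due to Cacciapuoti, Maltsev and Schlein \cite{CMS}. Let $m_t(z)$ be the solution of $1+zm_t+tm_t^2=0$ with $\Im m_t>0$. For a resolvent $G$, let $G^{(j)}$ be the resolvent of the minor without the $j$-th block row and column, extended by zeros.

\begin{lemma}\label{local}
Fix $c>0$. Let $0\le t\le1$, $|\Re z|\le2-c$ and $c\max(n^{-1},1-t)\le\Im z\le2$. Then $G=(\sqrt tH-z)^{-1}$ satisfies
$$G_{jk}-\delta_{jk}m_t(z)\lesssim(n\Im z)^{-1/2},\qquad1/G_{jj}\lesssim1 .$$
The same holds for $G^{(l)}$ when $j,k\ne l$.
\end{lemma}
\begin{proof}
In this domain $\Im(z+tm_t)\ge c'>0$, so $|m_t|\le C$. Write $S=\av G$. The Schur complement formula, Lemma \ref{dual}, \eqref{quad} and interlacing give
$$-1/G_{jj}=z+tS+\Upsilon_j,\qquad|\Upsilon_j|\le\zeta_j(z)(n\Im z)^{-1/2}(1+|S|),\qquad\zeta_j(z)\lesssim1 .$$
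Hence $(S-m_t)(z+tm_t+tS)=-n^{-1}\sum G_{jj}\Upsilon_j$. Since $\Im S>0$,
\begin{equation}\label{sce}
|S-m_t|\le\frac Cn\sum_j|G_{jj}\Upsilon_j| .
\end{equation}

Let $z_l=\Re z+i2^l\Im z$, for $l$ from $0$ up to the first index with $\Im z_l\ge1$, and let $M_l=n\Im z_l$. Let $T_j$ be the maximum of $1$ and those $M_l$ for which $\zeta_j(z_l)>M_l^{1/4}$. Let $T$ be the maximum of $1$ and those $M_l$ for which $n^{-1}\sum_jT_j\zeta_j(z_l)>M_l^{1/4}$. By Markov's inequality, $T_j\lesssim1$ and $T\lesssim1$.

We claim that, for a large constant $C_0$, we have $|S-m_t|\le M_l^{-1/8}$ at $z_l$ whenever $M_l>C_0T$. Assume this for all $l'>l$. Then $|G_{jj}(z_{l'})|\le C$ if $l'>l$ and $M_{l'}>C_0T_j$. At the last index, $|G_{jj}|\le1$ trivially. The functions $v|G_{jj}(\Re z+iv)|$ and $v|S(\Re z+iv)|$ increase with $v$, because a Stieltjes transform $f$ satisfies $|f'|\le\Im f/v$. So $|G_{jj}(z_l)|\le CT_j$ and $|S(z_l)|\le C$, with $C$ independent of $C_0$. Now \eqref{sce} gives $|S-m_t|\le CM_l^{-1/4}$, which proves the claim.

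By the same monotonicity, $|G_{jj}(z)|\le C(T+T_j)\lesssim1$. Hence $\Upsilon_j$ and $S-m_t$ are $O_*((n\Im z)^{-1/2})$. The diagonal bounds follow, since $G_{jj}-m_t=G_{jj}m_t(tS-tm_t+\Upsilon_j)$. A minor is a matrix of the same kind with $t$ replaced by $t(1-1/n)$, and this changes $m_t$ by $O(1/n)$. Finally, for $j\ne k$, \eqref{quad} gives
\[G_{jk}=-\sqrt tG_{jj}(h_jG^{(j)})_k\lesssim\big(\Im G^{(j)}_{kk}/(n\Im z)\big)^{1/2}.\qedhere\]
\end{proof}

\subsection{Some auxiliary lemmas: Part II}
For $0\le t\le1-1/n$, put
$$\eta=1-t,\quad M=n\eta,\quad\Psi=M^{-1/2},\quad z_t=u+\eta m,\quad G=(\sqrt tH-z_t)^{-1}.$$
Then $m_t(z_t)=m$ and $\Im z_t=\varrho\eta$. The triple $(G_1,G_2,a)$ stands for either $(G,G^*,1)$ or $(G,G,m^2)$. When necessary, the two cases are marked by the superscripts $-$ and $+$. Put $P=G_1G_2$ and $b=a/(1-ta)$. Since $GG^*=\Im G/(\varrho\eta)$ and $G^2=\partial_zG$, Lemma \ref{local} and Cauchy's formula give
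\begin{equation}\label{LL}
\|G\Pi_j\|_F\lesssim\eta^{-1/2},\qquad G_{jk}-\delta_{jk}m\lesssim\Psi,\qquad P_{jk}-\delta_{jk}b\lesssim\Psi/\eta,
\end{equation}
and likewise for minors. Also $\|G\|+|b|\le C/\eta$.

Let $\omega^0_\alpha=\gamma_\alpha/(\eta+t\gamma_\alpha)$. Define $\omega_\alpha$ in the same way with $\gamma_\alpha+\tau/n$ in place of $\gamma_\alpha$, where $\tau=n^{-1/20}$. Direct calculation shows that
\begin{equation}\label{om}
\begin{gathered}
c\big(\gamma+\tau/M+\min(1,\gamma/\eta)\big)\le\omega\le1+2\eta,\\
0\le\omega-\omega^0\le1/M,\qquad\eta\,\partial_t\omega=\omega(1-\omega).
\end{gathered}
\end{equation}
We introduce the following matrices, indexed by $\cI$:
$$K=\diag(\kappa_\alpha),\qquad\Omega=\diag(\omega_\alpha),\qquad D_{\alpha\alpha'}=-\tfrac12\av{\nabla G_1\nabla'G_2},$$
$$D_0=b-a(1-taK)^{-1},\qquad Q=\eta\,\Omega^{-1/2}(D-D_0)\Omega^{-1/2}.$$
Note that $\eta D_0^-=t\diag(\omega_\alpha^0)$ and $D_0^+=O(1)$, and that $Q^-$ is real and symmetric. Our aim is to bound
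$$Z=\|Q^-\|_F^2+\|Q^+\|_F^2 .$$
Since $\|\nabla G\|_F^2=4nD^-_{\alpha\alpha}$,
\begin{equation}\label{apr}
\|\nabla G\|_F^2\le8n\omega/\eta\qquad\text{on the event }\{Z\le1\}.
\end{equation}

\begin{lemma}\label{static}
For $\alpha\in\cI$, let $X=G_1VG_2$, $Y=(\nabla G_1)G_2=VP-X$ and $N_\alpha=\eta^3\av{XX^*}=\eta^3\av{GG^*VGG^*V}$. Then
\begin{equation}\label{stX}
\eta\|X-ta\cS X\|_1\lesssim\eta+\Psi^2+\Psi N_\alpha^{1/2}+\Psi\eta\|X\|_1 .
\end{equation}
On $\{Z\le1\}$ we also have $\eta\|Y^\perp\|_1\lesssim(\Psi\omega)^{1/2}$.
\end{lemma}
\begin{proof}
Let $P^{(j)},X^{(j)},Y^{(j)}$ be formed with the resolvents of the minor. Recall that
$$\Pi_jG=G_{jj}\Pi_j(1-\sqrt tHG^{(j)}),\qquad G-G^{(j)}=G\Pi_jG/G_{jj}.$$
Since $G_{jj}$ is scalar and $\nabla\Pi_j=0$, the first identity and its analogue for columns yield
\begin{align}
X_{jj}&=a_j\big(V_{jj}+t\,h_jX^{(j)}h_j^*\big),\label{Xjj}\\
Y_{jj}&=ta_j\big((\nabla H)_jP^{(j)}h_j^*+h_jY^{(j)}h_j^*\big).\label{Yjj}
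\end{align}
Here $(\nabla H)_j$ is the $j$-th block row of $\nabla H$, and $a_j=(G_1)_{jj}(G_2)_{jj}=a+O_*(\Psi)$. For $A=X$ or $Y$, the matrix $A-A^{(j)}$ has bounded rank. So \eqref{quad} and \eqref{ST} give
\begin{equation}\label{hAh}
h_jA^{(j)}h_j^*-(\cS A)_{jj}\lesssim n^{-1}\|A\|_F+n^{-1}\|A-A^{(j)}\|_F .
\end{equation}
For $A=X$ the right side is at most $C(\Psi N_\alpha^{1/2}+\Psi^2)/\eta$, because $\|X-X^{(j)}\|\le C\eta^{-2}$. Together with \eqref{Xjj}, this proves \eqref{stX}.

Now let $Z\le1$. By \eqref{apr} and \eqref{LL},
\begin{equation}\label{Yb}
\|Y\|_F\le C\sqrt{n\omega/\eta^3},\qquad Y_{jj}\lesssim\eta^{-1/2}\|\Pi_j\nabla G\|_F,\qquad\|Y\|_1\lesssim\sqrt\omega/\eta .
\end{equation}
Furthermore,
$$Y-Y^{(j)}=\frac{Y\Pi_jG_2}{(G_2)_{jj}}+\frac{(\nabla G\,\Pi_jG+G\Pi_j\nabla G)G_2^{(j)}}{G_{jj}},$$
so that
$$\|Y-Y^{(j)}\|_F\lesssim\eta^{-1/2}\|Y\Pi_j\|_F+\eta^{-3/2}\big(\|\nabla G\,\Pi_j\|_F+\|\Pi_j\nabla G\|_F\big).$$
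The root mean square over $j$ of the right side is at most $C\sqrt\omega/\eta^2$. By \eqref{rule}, the error in \eqref{hAh} for $A=Y$ has average absolute value $O_*(\Psi\sqrt\omega/\eta)$.

It remains to treat $\sum_{l,k}(\nabla H)_{jl}P^{(j)}_{lk}h_{jk}^*$. We apply Lemma \ref{lde} conditionally on the minor, with $p\ge10$, and then use \eqref{LL}. The terms with $l\ne k$ have a sum whose $L^p$ norm is at most
$$C\max_k\Big\|\sum_{l\ne k}(\nabla H)_{jl}P^{(j)}_{lk}\Big\|_{L^p}\le C(\sigma_j+n^{-2/5})\Psi/\eta .$$
The sum of the terms with $l=k$ differs from its conditional mean by $O_*((\sigma_j+n^{-2/5})n^{-1/2}/\eta)$. By \eqref{sig}, this mean is
\begin{equation}\label{mean}
\frac1n\sum_lP^{(j)}_{ll}(V_{jj}-R_{jl}V_{ll})=b\gamma V_{jj}+O_*(\sigma_j\Psi/\eta).
\end{equation}
By \eqref{om}, $n^{-1}\sum\sigma_j\le C\sqrt\omega$ and $n^{-2/5}\Psi\le C(\Psi\omega)^{1/2}$. Thus \eqref{Yjj} gives
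$$\|Y-ta\cS Y-tab\gamma V\|_1\lesssim(\Psi\omega)^{1/2}/\eta .$$
Since $V^\perp=0$, the first inequality in \eqref{stab} completes the proof.
\end{proof}

In what follows $G$, $D$, $Q$ and $Z$ are regarded as functions of $t$ and of the matrix $\sqrt tH$, so that $\cA$ acts on them.

\begin{lemma}\label{drift}
On $\{Z\le1\}$, for $\alpha,\alpha'\in\cI$,
\begin{gather}
\cA D_{\alpha\alpha'}=\big(b^2-(b-D)K(b-D)\big)_{\alpha\alpha'}+O_*\big(\Psi\sqrt{\omega\omega'}/\eta^2\big),\label{AD}\\
\tE|\partial_{\tH}D_{\alpha\alpha'}|^2\lesssim\Psi\omega\omega'/\eta^3 .\label{QV}
\end{gather}
\end{lemma}
\begin{proof}
Call a term negligible if it is $O_*(\Psi\sqrt{\omega\omega'}/\eta^2)$. We have
\begin{equation}\label{three}
\begin{split}
\cA D_{\alpha\alpha'}={}&-\tfrac12\av{\nabla(\cA G_1)\nabla'G_2}-\tfrac12\av{\nabla G_1\nabla'(\cA G_2)}\\
&-\tfrac12\tE\av{\nabla(G_1\tH G_1)\nabla'(G_2\tH G_2)}.
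\end{split}
\end{equation}

\emph{The first two terms.} We have $\cA G=GUG$ with $U=\av G-m+\cT G$. By \eqref{ST} and \eqref{LL}, $\|U\|\lesssim\Psi$. The Leibniz rule gives
$$|(\nabla U)_{jk}|\le Cn^{-1/2}\sigma_{jk}|G_{kj}|+Cn^{-1}|(\nabla G)_{kj}|,$$
and hence $\|\nabla U\|_F\lesssim\Psi\sqrt\omega$. Therefore $\|\nabla(GUG)\|_F\lesssim\Psi\sqrt{n\omega/\eta^3}$, and both terms are negligible by \eqref{apr}.

\emph{The $\cT$-part of the third term.} Split the covariance of $\tH$ into the parts corresponding to $\cS$ and $\cT$. In the $\cT$-part the block $(j,k)$ is paired with itself. After the Leibniz rule is applied, each of the nine resulting terms is bounded by
$$\frac Cn\sum_{j,k}c_{jk}c'_{jk}|A_{kj}||A'_{kj}| .$$
Here $c_{jk}=\sigma_{jk}$ if $\nabla$ falls on $\tH$, and $c_{jk}=n^{-1/2}$ otherwise; similarly for $c'_{jk}$. Each of $A,A'$ is a product of two resolvents, and the remaining derivations act on these resolvents. By \eqref{apr} and \eqref{LL}, the Frobenius norm of such a product is
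$$O_*\big(\sqrt{n/\eta^3}\big),\qquad O\big(\sqrt{n\omega/\eta^3}\big),\qquad O\big(n\sqrt{\omega\omega'}/\eta\big)$$
when it carries no derivation, $\nabla$ alone, or both derivations, respectively.

If no derivation falls on $\tH$, the term is at most $Cn^{-2}\|A\|_F\|A'\|_F$, which is negligible. If only $\nabla$ does, one of $A,A'$ equals $P$, and the term is at most
$$Cn^{-3/2}\Big(\sum_{j\ne k}\sigma_{jk}^2|P_{kj}|^2\Big)^{1/2}\sqrt{n\omega'/\eta^3}\lesssim\Psi^2\sqrt{\gamma\omega'}/\eta^2 .$$
The case of $\nabla'$ is symmetric. If both do, the term is at most $Cn^{-1}\sum\sigma_{jk}\sigma'_{jk}|P_{kj}|^2\lesssim\Psi^2\sqrt{\gamma\gamma'}/\eta^2$. All these terms are negligible.

\emph{The $\cS$-part of the third term.} Here we expand the commutators first. By Lemma \ref{dual} the result is $\av P\av{VV'P}-\av{X'\cS X}$. Substituting $X=VP-Y$, we write it as
\begin{equation}\label{Spart}
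\big\{\av P\av{VV'P}-\av{V'P\,\cS(VP)}\big\}+\av{Y'\cS(VP)}+\av{Y\cS(V'P)}-\av{Y'\cS Y}.
\end{equation}
After symmetrization in $j$ and $k$, the expression in braces equals
$$\frac1{2n}\sum_{j,k}P_{jj}P_{kk}\,\tE\Sc\big((\nabla\tH)_{jk}((\nabla'\tH)_{jk})^*\big)=b^2\gamma\delta_{\alpha\alpha'}+O_*\big(\Psi\sqrt{\gamma\gamma'}/\eta^2\big),$$
by \eqref{dir} and \eqref{LL}. As in \eqref{mean},
$$(\cS(VP))_{jj}=(\av P-b\gamma)V_{jj}+O_*(\sigma_j\Psi/\eta).$$
The error here contributes a negligible amount to $\av{Y'\cS(VP)}$, by \eqref{Yb} and by \eqref{rule} with $c_j=\sigma_j$. Also $\av P=b+O_*(\Psi/\eta)$ and $\av{Y'V}=D_{\alpha\alpha'}=O(\sqrt{\omega\omega'}/\eta)$. So the two middle terms of \eqref{Spart} add up to $b(\kappa+\kappa')D_{\alpha\alpha'}$, with a negligible error. Finally, $\av Y=0$ and \eqref{Dform} give
$$\av{Y'\cS Y}=(DKD)_{\alpha\alpha'}+\av{(Y')^\perp\cS Y^\perp}.$$
The last term is negligible by \eqref{ST} and Lemma \ref{static}. This proves \eqref{AD}.

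\emph{The variance.} Up to exchanging the two factors of $D_{\alpha\alpha'}$, its derivative consists of terms of two kinds. The first is $\av{\tH A}$, where $A$ is a product of $G_1$, $\nabla G_1$ and $\nabla'G_2$. Its variance is at most $Cn^{-3}\|A\|_F^2\le C\Psi^2\omega\omega'/\eta^3$.

The second is $\av{(\nabla\tH)A}$ with $A=G_1(\nabla'G_2)G_1$. Its variance is at most $Cn^{-2}\sum\sigma_{jk}^2|A_{jk}|^2$. We may use either $A_{jk}\lesssim\eta^{-1}\|\nabla'G\|_F$, or $\sigma_{jk}^2\le C/n$ together with $\|A\|_F\le C\eta^{-2}\|\nabla'G\|_F$. The variance is therefore $O_*(\min(\gamma,M^{-2})\,\omega'/\eta^3)$.

It remains to check that $\min(\gamma,M^{-2})\le C\Psi\omega$. If $M\ge\tau^{-2}$, this follows from $\omega\ge c\tau/M$. If $M<\tau^{-2}$, then $\eta\le\Psi$, and it follows from $\omega\ge c\min(1,\gamma/\eta)$.
\end{proof}

\begin{lemma}\label{ric}
For every $p>0$, uniformly in $0\le t\le1-1/n$,
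$$\mathbb P\big(Z>M^{-1/10}\big)\le C_p\big(M^{-p}+n^{-1/20}\big).$$
\end{lemma}
\begin{proof}
The matrix $D_0$ solves \eqref{AD} without the error term. Therefore the main term of $\cA(D-D_0)$ is
$$K(b-D_0)(D-D_0)+(D-D_0)K(b-D_0)-(D-D_0)K(D-D_0).$$
The matrix $\eta K(b-D_0)$ equals $1-\diag(\omega^0_\alpha)$ in the case $-$, and is $O(\eta)$ in the case $+$. Using \eqref{om}, we obtain on $\{Z\le1\}$
\begin{align*}
\eta\cA Q^-&=-\tfrac12(\Omega Q^-+Q^-\Omega)-Q^-K\Omega Q^-+O_*(\Psi),\\
\eta\cA Q^+&=-2Q^++\tfrac12(\Omega Q^++Q^+\Omega)-Q^+K\Omega Q^++O(\eta\|Q^+\|)+O_*(\Psi).
\end{align*}
Suppose that $Z\le1/9$. Since $|((Q^-)^3)_{\alpha\alpha}|\le((Q^-)^2)_{\alpha\alpha}$ and $|\kappa_\alpha|\le1$, the main terms of the first line have a non-positive inner product with $Q^-$. Since $\Omega\le1+2\eta\leq3$, those of the second line have a real inner product with $Q^+$ of at most $C\eta\|Q^+\|_F^2$. Together with \eqref{QV}, this gives
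\begin{equation}\label{AZ}
\eta\cA Z\le C_1\eta Z+O_*(\Psi),\qquad\eta\,\tE(\partial_{\tH}Z)^2\lesssim\Psi\qquad\text{on }\{Z\le1/9\}.
\end{equation}

Let $\theta=\frac19e^{-C_1\eta}M^{-1/10}$, $x=Z/\theta$ and $\Phi=f(x)$. Here $f(0)=0$, $f=1$ on $[1,\infty)$, and $f'(x)$ is proportional to $x^k(1-x)^k$ on $[0,1]$, with an integer $k\ge10p+3$. By \eqref{AZ}, there is $\zeta\lesssim1$ with
$$\eta\cA\Phi\le-\tfrac1{10}xf'(x)+\zeta M^{-3/10}\big(f'(x)+|f''(x)|\big).$$
If $x(1-x)\ge M^{-1/10}$, then $|f''|\le kM^{1/10}f'$, and the right side is negative unless $\zeta\ge cM^{1/10}$. Otherwise $f'+|f''|\le CM^{-p}$. Hence
\begin{equation}\label{APhi}
\eta\,\E\cA\Phi\le C_pM^{-p}.
\end{equation}

We turn to the remainder in \eqref{gen}. Fix a small $\delta>0$. By Lemma \ref{local}, outside an event whose probability is smaller than any power of $1/n$, all blocks of $G$, $\sqrt nH$ and $\sqrt n\tH$ are bounded by $n^\delta$. The derivatives of $\Phi$ are bounded by a fixed power of $n$, so this event can be ignored. Given $j\le k$, let $\Pi$ be the projection on the blocks $j$ and $k$, and put
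\begin{align*}
\chi={}&\sqrt n\,|(\nabla H)_{jk}|+\sqrt n\,|(\nabla\tH)_{jk}|\\
&+\max_{A,A'\in\{G,G^*\}}\big(\|\Pi(\nabla A)\Pi\|+\eta^{1/2}\|(\nabla A)\Pi\|+\eta^{3/2}\|(\nabla A)A'\Pi\|\big).
\end{align*}
Then $\chi\le Cn^\delta$. By \eqref{sig} and \eqref{apr},
\begin{equation}\label{chi}
\sum_{j\le k}\E\big[\chi^2;\,Z\le1\big]\le Cn^2\omega .
\end{equation}

Let $B=\xi_1\Delta+\xi_2\widetilde\Delta$, with complex $|\xi_i|\le2$. The term of degree $l\ge1$ in the resolvent expansion of $D_{\alpha\alpha'}$ at $\sqrt tH+B$ is
$$\pm\frac12\sum_{l_1+l_2=l}\big\langle\nabla\big((G_1B)^{l_1}G_1\big)\,\nabla'\big((G_2B)^{l_2}G_2\big)\big\rangle .$$
Apply the Leibniz rule and write $B=\Pi B\Pi$. Each cyclic product then has $l$ factors $B$, $\nabla B$ or $\nabla'B$, separated by $l$ words in the resolvents, of total length $l+2$. We have $\|B\|\le Cn^{-1/2+\delta}$ and $\|\nabla B\|\le Cn^{-1/2}\chi$.

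A word has length $e\le3$. If $e=3$, its middle letter carries a derivation and at least one outer letter carries none. So a word compressed by $\Pi$ has norm at most $Cn^\delta\eta^{1-e}$, multiplied by $\chi$ if it contains $\nabla$ and by $\chi'$ if it contains $\nabla'$. The term of degree $l$ is therefore bounded by
$$(Cn^{-1/2+2\delta})^l\,\frac{\chi\chi'}{n\eta^2}.$$
By Cauchy's estimate, the $\xi$-derivatives of $Q$ of order $l=1,2,3$ on $[-1,1]^2$ are at most $Cn^{-l/2+C\delta}\Theta$, where
$$\Theta=\sum_{\alpha\in\cI}\frac{\chi_\alpha^2}{M\omega_\alpha}\le\frac{Cn^{2\delta}}\tau .$$
In particular $Q$ varies by $o(1)$ on this square, so $r_{jk}=0$ unless $Z\le1$ at $\xi=0$. In that case the chain rule gives $r_{jk}\le C\theta^{-3}\tau^{-2}n^{-3/2+C\delta}\Theta$. By \eqref{chi},
$$\sum_{j\le k}\E r_{jk}\le Cn^{3/10+1/10-3/2+C\delta}\,\frac{n^2}M=\frac{Cn^{-1/10+C\delta}}\eta .$$

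At $t=0$ we have $G=mI$ and $\Phi=0$. Integrating \eqref{gen} and using \eqref{APhi}, we get $\mathbb P(Z\ge\theta)\le\E\Phi\le C_p(M^{-p}+n^{-1/20})$.
\end{proof}

By Lemma \ref{Sfacts}, $\gamma_4\ge1-\sqrt3/2$. Hence every subsequence has a further subsequence along which, for some $0\le r\le3$,
\begin{equation}\label{sub}
n\gamma_\alpha\to\mu_\alpha<\infty\quad(\alpha\le r),\qquad n\gamma_{r+1}\to\infty .
\end{equation}
We assume \eqref{sub} in the rest of this section, and allow constants to depend on the $\mu_\alpha$. Put $\cI'=\cI\setminus\{1,\dots,r\}$. Let $\Gamma_L$ be the spectral projection of $n\varrho(H-u)$ on $[-L,L]$.

\begin{lemma}\label{que}
For every fixed $L$, we have $\sum_{\alpha\in\cI'}\E\|\Gamma_LV_\alpha\Gamma_L\|_F^2\to0$.
\end{lemma}
\begin{proof}
Fix $M_1$ and consider $1\le M\le M_1$. The estimates below hold for $n$ large in terms of $M_1$, with constants independent of $M_1$. Put
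$$N=\sum_{\alpha\in\cI'}N_\alpha,\qquad W=\eta\sum_{\alpha\in\cI'}\big(\|X^-_\alpha\|_1+\|X_\alpha^+\|_1\big).$$
By \eqref{LL}, $N\lesssim1$ and $W\lesssim1$. By \eqref{stX} and \eqref{stab}, for $\alpha\in\cI'$,
\begin{equation}\label{q1}
\eta\|X^+\|_1+\eta\|(X^-)^\perp\|_1\lesssim\Psi^2+\Psi N^{1/2}+\Psi W .
\end{equation}

We next bound the remaining components of $X^-$. Recall that $\av{X^-}=0$. For $\alpha'\le r$ we have $\gamma'\le C/n$ and $\omega'\le C\Psi^2$. So \eqref{Dform} and \eqref{gram} give
$$\eta\av{V'X^-}=\eta\av{VV'GG^*}-\eta D^-_{\alpha\alpha'}\lesssim\Psi^2+\Psi Z^{1/2}.$$
For $\alpha'\in\cI'$, the identity $GG^*=\Im G/(\varrho\eta)$ gives
\begin{equation}\label{q2}
\eta\av{V'X^-}-\eta\Re\av{V'X^+}=2\varrho^2\eta^3\av{GG^*VGG^*V'},
\end{equation}
which is $O(N)$ by the Cauchy--Schwarz inequality. Thus $W\lesssim N+\Psi^2+\Psi Z^{1/2}+\Psi W$. Substituting this bound into itself, we find
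\begin{equation}\label{q3}
W\lesssim N+\Psi^2+\Psi Z^{1/2}.
\end{equation}
For $\alpha\in\cI'$ we have $t\omega^0\to1$. So \eqref{Dform} and \eqref{LL} give $\eta\av{VX^-}\lesssim\Psi+Z^{1/2}$. With \eqref{q1} and \eqref{q2}, this shows that
\begin{equation}\label{q4}
N\lesssim\Psi+Z^{1/2}.
\end{equation}

Now apply $\cA$ to $N_\alpha=\varrho^{-2}\eta\av{(\Im G)V(\Im G)V}$. The terms containing $\cA G=GUG$ are controlled by
$$|\av{GUG\,V(\Im G)V}|\le\|U\|\av{GG^*V(\Im G)V}\lesssim\Psi N/\eta^2 .$$
The terms in which each factor is differentiated once have the form $\av{A'VA\,(\cS+\cT)(AVA')}$ with $A,A'\in\{G,G^*\}$. By \eqref{ST} and Lemma \ref{dual}, they are at most $C(W^2+\Psi^2N)/\eta^2$. Hence
$$\eta\cA N=-N+O_*(\Psi N+W^2).$$
On $\{Z\le M^{-1/10}\}$, the bounds \eqref{q3} and \eqref{q4} turn this into
$$\eta\cA N\le(\zeta M^{-1/20}-1)N+\zeta M^{-11/10},\qquad\zeta\lesssim1 .$$
Where $Z>M^{-1/10}$ or $\zeta>M^{1/20}$, we use $\eta\cA N\lesssim1$ instead. By Lemma \ref{ric},
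$$\eta\,\E\cA N\le CM^{-11/10}+o(1).$$
The resolvent expansion in the proof of Lemma \ref{ric} gives $\E r_{jk}\le Cn^{-3/2+C\delta}$ for $\Phi=N$. The range of $t$ has length $O(M_1/n)$, so the remainder in \eqref{gen} contributes $o(1)$.

At $M=M_1$, \eqref{q4} and Lemma \ref{ric} give $\E N\le CM_1^{-1/20}+o(1)$. We integrate from there, let $n\to\infty$, and then let $M_1\to\infty$. The result is that, for every fixed $M\geq1$,
$$\limsup_n\E N\le CM^{-11/10}.$$
If $M\ge L$, then $GG^*\ge c\eta^{-2}\Gamma_L$, and so $\|\Gamma_LV_\alpha\Gamma_L\|_F^2\le CMN_\alpha$. Letting $M\to\infty$ completes the proof.
\end{proof}

Define
$$\cD(w,w')=-\frac14\sum_{\alpha\le r}\tr\big([V_\alpha,g(w)][V_\alpha,g(w')]\big).$$

\begin{lemma}\label{loop}
Under \eqref{sub}, we have $\cL_n[(r+1)\ell_0-\cD]\to0$.
\end{lemma}
\begin{proof}
In this proof $G=n\varrho\,g(w)=(H-z)^{-1}$ with $z=u+w/(n\varrho)$, and $G'$ corresponds to $w'$. By Lemma \ref{local}, $G_{jk}\lesssim1$ locally uniformly in $w\notin\R$. Put
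$$\ell_\alpha(w,w')=\tfrac12\tr V_\alpha g(w)V_\alpha g(w'),\qquad\ell=\ell_0+\sum_{\alpha=1}^{3n}\kappa_\alpha\ell_\alpha .$$

\emph{Step 1: $\cL_n[\ell]\to0$.} The number $n\varrho^2\ell$ is the sum of $\av{(\cS B)GB^*G'}$ over any orthonormal basis of the block diagonal matrices. Take the basis $\sqrt n\,\Pi_k\mb i_\nu$ and use $\sum_{\nu=0}^3\mb i_\nu x\mb i_\nu^*=4\Sc x$. With Lemma \ref{dual}, this gives
$$\ell(w,w')=\frac4{n^2\varrho^2}\sum_{j\ne k}\tE\Sc(\tilde y_{jk}G_{kj})\Sc(\tilde y_{jk}G'_{kj})+O_*(n^{-1}).$$
In particular $\ell\lesssim1$. Since $\Sc(x^2)=2(\Sc x)^2-\Sc(x^Rx)$, it follows that
$$\tE\av{\tH G\tH G}=\av G^2+\varrho^2\big(\tfrac12\ell(w,w)-\ell_0(w,w)\big)+O_*(n^{-1}).$$
Since $\partial_{\tH}s(w')=-n\,\partial_{w'}\av{\tH G'}$, it also follows that
$$\tE\av{\tH G}\,\partial_{\tH}s(w')=-\tfrac12\varrho^2\partial_{w'}\ell(w,w')+O_*(n^{-1}).$$
Apply Lemma \ref{ibp} with $t=1$ and $\varphi(H;B)=\av{BG}\prod_js(w_j)$. The resolvent expansion gives $\E r_{jk}\le Cn^{-5/2+C\delta}$. Moreover,
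$$\av{HG}+\av G^2=1+z\av G+\av G^2=\varrho^2(s(w)^2+1)+O_*(n^{-1}).$$
Combining these formulas, we obtain $\cL_n[\ell]=O(n^{-1/2+C\delta})$.

\emph{Step 2: reduction of $\ell$.} It suffices to prove that $\ell-(r+1)\ell_0+\cD\to0$ in probability for fixed $w,w'$. Indeed, these functions are analytic and $O_*(1)$ locally uniformly. The convergence then holds in every $L^p$, locally uniformly and with derivatives.

For $\alpha\le r$, use \eqref{Dform} and \eqref{gram}, together with $(g(w)g(w'))_{jj}\lesssim1/n$. They show that $\sum_{\alpha\le r}\kappa_\alpha\ell_\alpha=r\ell_0-\cD+O_*(n^{-1/2})$.

For $\alpha\in\cI'$, note that $\|g(w)\|_F\lesssim1$. For large $L$ we also have $\|g(w)(1-\Gamma_L)\|_F^2\le C\Im s(iL)/L\lesssim1/L$. Hence $|\ell_\alpha|\le C\|\Gamma_LV_\alpha\Gamma_L\|_F^2+O_*(L^{-1/2})$. By Lemma \ref{que}, these terms tend to $0$ in probability.

For $\alpha\notin\cI$, let $A,B$ be functions of $H$. Passing to the basis used in Step 1, we get
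\begin{gather*}
\sum_\alpha|\tr V_\alpha AV_\alpha B|^2\le Cn^2\sum_{j,k}|A_{jk}|^2|B_{kj}|^2,\\
\sum_\alpha|\tr V_\alpha AV_\alpha B|\le\sum_\alpha\tr V_\alpha\widehat AV_\alpha\widehat B=6n\sum_j\widehat A_{jj}\widehat B_{jj},
\end{gather*}
where $\widehat A=(AA^*)^{1/2}$. Write $g(w)=g(iL)+A$ and $g(w')=g(iL)+B$, with $L\ge1$ fixed and $n$ large. Lemma \ref{local} gives $g(iL)_{jk}\lesssim n^{-1}(\delta_{jk}+L^{-1/2})$. So by the first inequality and $\sum\kappa_\alpha^2\le3$, the terms containing $g(iL)$ contribute $O_*(L^{-1/2})$. Next, $\widehat A\le CL\,g(w)g(w)^*$, so $\widehat A_{jj}\lesssim L/n$, and likewise for $B$. By the second inequality,
$$\sum_{\alpha\notin\cI}\kappa_\alpha\ell_\alpha\lesssim L^{-1/2}+\epsilon L^2,$$
with constants independent of $\epsilon$ and $L$. Let $n\to\infty$, then $\epsilon\to0$, and then $L\to\infty$.
\end{proof}

\section{Proof of Theorem \ref{mth1}}

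\begin{proof}[Proof of Theorem \ref{mth2}]
We first express Lemma \ref{ric} in terms of $\cD$. Assume \eqref{sub} and take $\epsilon=1/2$. Fix $v\ge1$, and let $M=v/\varrho^2$ and $t=1-M/n$. Then
$$(\sqrt tH-z_t)^{-1}=t^{-1/2}n\varrho\,g(w_n),\qquad w_n=n\varrho(z_t/\sqrt t-u)\to iv .$$
So $\sum_{\alpha\le r}\eta D^\pm_{\alpha\alpha}-v\cD(iv,\pm iv)\to0$ in probability. For $\alpha\le r$, both $\omega_\alpha$ and $\omega^0_\alpha$ tend to $\mu_\alpha/(M+\mu_\alpha)$. Let $\phi(v)$ be the sum of these limits. By Lemma \ref{ric}, outside an event of probability $C_pv^{-p}+o(1)$,
\begin{equation}\label{micro}
|v\cD(iv,-iv)-\phi(v)|+|v\cD(iv,iv)|\le Cv^{-1/20}\phi(v)+o(1).
\end{equation}

\emph{Sufficiency.} Here \eqref{sub} holds with $r+1=4/\beta$ and all $\mu_\alpha=0$, so $\phi=0$. We have $[V,g(w)]=A[V,g(iv)]A$, where $A=g(w)g(iv)^{-1}$ has norm bounded in terms of $w$ and $v$. Hence
$$|\cD(w,w')|\le C(w,w',v)\,\cD(iv,-iv).$$
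Since $v$ in \eqref{micro} is arbitrarily large, $\cD(w,w')\to0$ in probability. As in Step 2 of Lemma \ref{loop}, we may therefore drop $\cD$ from the conclusion of that lemma. Thus $\cL_n[\frac4\beta\ell_0]\to0$, and Lemma \ref{BH} gives $\Xi_n\Rightarrow\Sine_\beta$.

\emph{Necessity.} Suppose that $\Xi_n\Rightarrow\Sine_\beta$. It is enough to show that $r+1=4/\beta$ and $\mu_1=\dots=\mu_r=0$ along any subsequence satisfying \eqref{sub}.

We claim first that
\begin{equation}\label{Lbeta}
\cL_n[\tfrac4\beta\ell_0]\to0 .
\end{equation}
By Lemma \ref{local}, for fixed large $L$ and large $n$,
$$s(w)=i+\int\Big(\frac1{x-w}-\frac1{x-iL}\Big)\Xi_n(dx)+O_*(L^{-1/2}).$$
The region $|x|>L'$, where $L'\ge L$, contributes at most $CL\,\Im s(iL')/L'\lesssim L/L'$. So $s(w)-i$ is approximated in every $L^p$ by integrals of continuous compactly supported functions against $\Xi_n$. Hence the mixed moments of $s$ converge, and their limits depend only on the limit of $\Xi_n$. By Vitali's theorem the same is true of $\cL_n[\frac4\beta\ell_0]$, locally uniformly.

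For the Gaussian ensemble of class $\beta$, exactly $4/\beta-1$ of the $\kappa_\alpha$ equal $1$, and the others are $0$ or $1/n$. The sufficiency proof shows that this ensemble satisfies \eqref{Lbeta} and has the limit $\Sine_\beta$. The claim follows.

We now combine the equations with $k=1$ and $k=0$, so that the product $\prod s(w_j)$ is replaced by $s(w')+i$. Take $w=iv$ and $w'=-iv$, so that this factor is the complex conjugate of $s(iv)-i$. We have
$$\Im\big[(s(iv)^2+1)(s(-iv)+i)\big]\ge|s(iv)-i|^2,$$
as well as $|s'(iv)|\le\Im s(iv)/v$ and $|\partial_{w'}\ell_0(w,w')|\le\Im s(iv)/v^2$. So \eqref{Lbeta} implies
\begin{equation}\label{var}
\limsup_n\|s(iv)-i\|_{L^2}\le C/v,\qquad v\ge1 .
\end{equation}

Put $e=r+1-4/\beta$ and $\Lambda=e\ell_0-\cD$. Subtracting \eqref{Lbeta} from Lemma \ref{loop} gives
$$\E\big[\Lambda(w,w)(s(w')+i)\big]+\partial_{w'}\E\Lambda(w,w')\to0$$
locally uniformly. Let $F_n(v)=\E\Lambda(iv,-iv)$. The two partial derivatives of $\Lambda$ at $(iv,-iv)$ are complex conjugates. Hence \eqref{var} and integration over $[v,2v]$ yield
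\begin{equation}\label{key}
\limsup_n|F_n(v)-F_n(2v)|\le C\sup_{v\le v'\le2v}\limsup_n\|\Lambda(iv',iv')\|_{L^2}.
\end{equation}

By Lemma \ref{local} and Cauchy's formula, for large $n$,
$$\ell_0(iv,-iv)=v^{-1}+O_*(v^{-3/2}),\qquad\ell_0(iv,iv)\lesssim v^{-3/2}.$$
Put $\mu=\varrho^2\sum_{\alpha\le r}\mu_\alpha$. We use \eqref{micro}, together with $\cD\lesssim1$ on the exceptional event, to get
\begin{gather*}
\E\cD(iv,-iv)=\mu v^{-2}+O(v^{-2-1/20})+o(1),\\
\|\cD(iv,iv)\|_{L^2}\le Cv^{-2-1/20}+o(1).
\end{gather*}
Thus \eqref{key} gives $|e|/(2v)\le Cv^{-3/2}$ for all $v\geq1$, and so $e=0$. Then $\Lambda=-\cD$, and \eqref{key} gives $\frac34\mu v^{-2}\le Cv^{-2-1/20}$. Hence $\mu=0$, and the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mth1}]
Since $n\gamma_4\to\infty$ always holds, it suffices by Theorem \ref{mth2} to prove that
\begin{equation}\label{cheeger}
\tfrac12n\gamma_1\le d_\CC\le Cn\gamma_1,\qquad\tfrac14n\gamma_3\le d_\R\le Cn\gamma_2 .
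\end{equation}
These are inequalities of Cheeger type for a connection Laplacian, in the spirit of Bandeira, Singer and Spielman \cite{BSS}.

Let $\mathcal E(V)=n\av{V(V-\cS V)}$. For unit quaternions $q=(q_j)$, let $d_{\mathbb F}(q)$ be the quantity minimized in \eqref{dF}, and put
$$U_\nu=\diag(i\,q_j\mb i_\nu q_j^*),\qquad\nu=1,2,3 .$$
These matrices are orthonormal in $\mathfrak V$. For $x\in\mathbb H$ we have $|[\mb i_\nu,x]|=2\,{\rm dist}(x,\R+\R\mb i_\nu)$. So \eqref{dir} gives
\begin{equation}\label{EU}
\mathcal E(U_1)=2d_\CC(q),\quad\mathcal E(U_1)+\mathcal E(U_2)\ge2d_\R(q),\quad\sum_{\nu=1}^3\mathcal E(U_\nu)=4d_\R(q).
\end{equation}
The lower bounds in \eqref{cheeger} follow from the variational principle.

For the upper bound on $d_\R$ we may assume $\gamma_2\le1/2$, since $d_\R\le n$. Let $B_j$ be the Gram matrix of the blocks $(V_1)_{jj}$ and $(V_2)_{jj}$. By \eqref{gram}, $n^{-1}\sum\|B_j-I_2\|^2\le C\gamma_2$. By the polar decomposition, this pair of blocks lies within $C\|B_j-I_2\|$ of an orthonormal pair. Every orthonormal pair has the form $(iq_j\mb i_1q_j^*,iq_j\mb i_2q_j^*)$, because conjugation by unit quaternions produces all rotations of $\R^3$. With this choice of $q$, for $\nu=1,2$,
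$$\mathcal E(U_\nu)\le2\mathcal E(V_\nu)+4n\av{(U_\nu-V_\nu)^2}\le Cn\gamma_2 .$$
Now \eqref{EU} gives $d_\R\le Cn\gamma_2$. The same argument with $V_1$ alone gives $d_\CC\le Cn\gamma_1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(1) Let $y$ have the common law. If the algebra is $\R$, then $d_\R=0$. If it has dimension $2$, it is conjugate to $\CC$, and $d_\CC=0$.

Conversely, suppose that $d_\CC$ is bounded along a subsequence. Averaging over triples $j<k<l$ and using compactness, we find unit quaternions $q_1,q_2,q_3$ such that $e_j=q_j\mb i_1q_j^*$ satisfy
$$e_1y=ye_2,\qquad e_1y=ye_3,\qquad e_2y=ye_3\qquad\text{almost surely}.$$
Hence $e_1=e_2=e_3$, and $y\in\R+\R e_1$ almost surely. If $d_\R$ is bounded along a subsequence, the same argument applies to $\mb i_1,\mb i_2,\mb i_3$ simultaneously, and $y$ is real. The assertion now follows from Theorem \ref{mth1}.

(2) For $y,c\in\CC\subset\mathbb H$ we have $y\mb i_1y^*=|y|^2\mb i_1$ and $y(c\mb i_2)y^*=y^2c\,\mb i_2$. So the $\kappa_\alpha$ consist of $1$, of $n-1$ zeros, and of the eigenvalues of $\Sigma/n$, each counted twice. Thus $\gamma_1=0$ and $n\gamma_2=n\gamma_3=n-\lambda_{\max}(\Sigma)$, and Theorem \ref{mth2} applies.

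(3) The contribution to \eqref{dF} of an entry with covariance matrix $I_4/4$ does not depend on the $q_j$. The real entries contribute nothing when all $q_j=1$. Hence $d_\CC=k_n/n$ and $d_\R=3k_n/(2n)$.
\end{proof}

\end{document}
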